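# On the Modularity of Stable Embedding Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A function $y(x,I)$ of an input $x\in[-1,1]^{m_1}$ and a task $I\in[-1,1]^{m_2}$ can be modeled by a hypernetwork $g(x;f(I))$ or by an embedding method $q(x,e(I))$. For targets with bounded first derivatives, a hypernetwork reaches error $\epsilon$ with a primary network $g$ of size $O(\epsilon^{-m_1})$. For embeddings of unrestricted dimension, the lower bound of Galanti and Wolf on $q$ has exponent $\min(m_1+m_2,2m_1)$, which stops growing with the task dimension.

We study stable embedding methods, in which $e$ has bounded Sobolev norm and $q$ is Lipschitz. For fixed $m_1$ and depth polynomial in $m_2\log(1/\epsilon)$, we show that the optimal size of a ReLU network $q$ is
$$\epsilon^{-m_1}\cdot\min(m_2,1/\epsilon)^{(1+o(1))m_2}$$
as $m_2,1/\epsilon\to\infty$ with $\log(1/\epsilon)=m_2^{o(1)}$. The lower bound needs no relation between $\epsilon$ and $m_2$, and it allows any embedding dimension and any connectivity. Hypernetworks that are stable in the same norms have no dependence on $m_2$. Conversely, in fixed dimensions we construct a sparse, stable embedding method whose primary network has size $O(\epsilon^{-m_1}\log(1/\epsilon))$.

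## 1 Introduction

Many models receive an ordinary input $x$ together with a description $I$ of the task to perform. An embedding method encodes the task as a vector $e(I)$ and feeds it, with $x$, to a primary network $q$. A hypernetwork [2] uses the task to generate the weights $f(I)$ of a primary network $g$. Galanti and Wolf [1] call a model *modular* if its primary network can be as small as a network that fits a single task.

For targets of smoothness one and $m=m_1+m_2$, they give the bound $O(\epsilon^{-m_1})$ for $g$. Under assumptions on best approximations, they give the bound $\Omega(\epsilon^{-m})$ for $q$ when the embedding has constant dimension. When the dimension is unrestricted, this drops to $\Omega(\epsilon^{-\min(m,2m_1)})$. The term $2m_1$ comes from counting all entries of the first weight matrix.

This leaves the effect of the task dimension undetermined, although it is often the larger dimension. In the colorization experiment of [1], for instance, $x$ specifies a pixel and $I$ is an entire image. We ask whether a long embedding can remove the cost of a large $m_2$.

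For stable methods it cannot. In the norms of [1], an embedding is a column vector and is measured in $\ell_1$. The last layer generated by a hypernetwork is a row vector, whose induced norm is the maximum norm. On a high-dimensional cube, Lipschitz maps into $\ell_1$ can be described on average with far fewer bits than Lipschitz maps into $\ell_\infty$. The embedding must make up the difference through its dimension.

**Contributions.**

1. Thm. 1 gives the lower bound $\epsilon^{-m_1}\min(m_2,1/\epsilon)^{(1-o(1))m_2}$. For $\epsilon\ge1/m_2$, this extends essentially the full bound $\epsilon^{-m}$ to embeddings of any dimension, without assumptions on best approximations.
2. Thm. 2 makes the dependence on the stability constant explicit.
3. Thm. 3 constructs a stable embedding method that matches the lower bounds over a wide range of parameters. In fixed dimensions it is modular up to one logarithm.

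**Related Work.** The closest results are Thms. 2–3 of [1] and their adaptation to operator learning [3]. They are asymptotic in $\epsilon$ for fixed dimensions. The separations in [4, 5] concern exact representation. The works [6, 7] study approximation with few target-dependent parameters, using codes with no stability requirement. Stable manifold widths [8] and Lipschitz widths [9] do impose stability. However, they optimize over the norm on the code, and they encode individual functions, with no task variable.

Our lower bound combines the low-degree algorithm of Linial, Mansour and Nisan [10] with the passage from noise sensitivity to Fourier concentration [11]. Fourier methods for maps into $L_1$ were developed by Khot and Naor [12], and Austin [13] proved average-case structure theorems for Lipschitz functions on the cube. Our random targets use labels that ignore some blocks of coordinates, like the cylinders of multiparty communication [14].

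Our construction uses expander codes [15], the median update from sparse recovery [16], shifted grids [17] and folding networks [18]. Its encoding of a number by waves at all scales is in the spirit of Assouad's embedding [19].

## 2 Problem Setup

Let $\mathcal X=[-1,1]^{m_1}$, $\mathcal I=[-1,1]^{m_2}$ and $0<\epsilon\le1/2$. An **embedding method** of dimension $k$ consists of a class $\mathscr e$ of $C^1$ maps $e:\mathcal I\to\mathbb R^k$ and a class $\mathscr q$ of functions $q:\mathcal X\times\mathbb R^k\to\mathbb R$. A **hypernetwork** has the form $g(x;f(I))$, where $f(I)$ is the parameter vector of $g$. We do not restrict the sizes of $e$ and $f$.

### 2.1 Terminology and Notations

As in [1], vectors carry the $\ell_1$ norm and weight matrices carry the induced norm. For a $C^1$ map $h$ on a cube, put
$$\|h\|_1^s=\sup\|h\|+\sum_i\sup\|\partial_i h\|.$$
The target class $\mathcal W_{1,m}$ consists of the real functions on $\mathcal X\times\mathcal I$ with $\|y\|_1^s\le1$. An embedding method *achieves error $\epsilon$* if, for every $y\in\mathcal W_{1,m}$, some $e\in\mathscr e$ and $q\in\mathscr q$ satisfy
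$$\sup_{x,I}|q(x,e(I))-y(x,I)|\le\epsilon.$$

When $\mathscr q$ is realized by a fixed architecture, $N_{\mathscr q}$ denotes its number of weights and biases. The architecture may be sparse, and absent connections are not counted. After deleting unused embedding coordinates, we have $N_{\mathscr q}\ge k$.

Let $V(\mathscr q)$ be the supremum, over $\theta\in\mathbb R$, of the VC dimension of the family of sets $\{q>\theta\}$, $q\in\mathscr q$. For an architecture with $N$ parameters and depth $L$, the following bounds are known:

- for ReLU activations, $V=O(NL\log N)$ [20] and $V=O(N^2)$ [21];
- for sigmoid or tanh activations, $V=O(N^4)$ [22].

The letter $C$ denotes an absolute constant that may change between occurrences, and $t_+=\max(t,0)$.

**Assumptions.** Our only assumption is stability.

**Definition 1.** An embedding method is *$K$-stable* if there are $K_e,K_q>0$ with $K_eK_q\le K$ such that all $e\in\mathscr e$ and $q\in\mathscr q$ satisfy
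$$\|e\|_1^s\le K_e,\qquad |q(x,z)-q(x,z')|\le K_q\|z-z'\|_1.$$

The embedding is thus measured in the same Sobolev norm as the target. Both conditions are among the hypotheses of the lemmas from which Thms. 2–3 of [1] are derived. Those theorems are stated with spectral complexities, and converting a spectral complexity into a Sobolev norm can cost a factor of order $m_2$. Our $K$ always refers to Def. 1.

## 3 Degrees of Stable Approximation

A stable method must either use a very long embedding, or have a primary class with nearly enough capacity to fit the whole target.

**Theorem 1.** *Fix $m_1\ge1$, $K\ge1$ and $\eta\in(0,1)$. There is $T_0$ such that, whenever $T:=\min(m_2,1/\epsilon)\ge T_0$, every $K$-stable embedding method that achieves error $\epsilon$ satisfies*
$$k\ge\epsilon^{-m_1}T^{(1-\eta)m_2}\qquad\text{or}\qquad V(\mathscr q)\ge\epsilon^{-m_1-(1-\eta)m_2}.$$

The members of $\mathscr q$ need not be neural networks. If a single primary function serves all targets, then $V(\mathscr q)=0$ and the first alternative holds, however complicated that function is. Complete proofs appear in the appendix.

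**Proof sketch of Thm. 1.** Consider a grid of about $T^{m_2}$ tasks, with spacing of order $\epsilon$. Split the task coordinates into a large constant number of blocks. The square root of the $\ell_1$ distance is a Hilbert distance, so Fourier analysis applies to the embedding. Up to average error $O(\epsilon)$, only frequencies that are high in a small fraction of the blocks matter. Hence the embedding can be described on the grid with $kT^{O(\eta)m_2}$ bits.

The target can depend on the fine details of almost all blocks at once. For each set containing a fixed small fraction of the blocks, we draw a random Boolean function of the remaining blocks. The list of these labels changes slowly in a hypergraph vertex-cover distance, which can be recorded at a constant number of inputs $x$. Independent copies give a target with $\epsilon^{-m_1}T^{(1-O(\eta))m_2}$ bits of entropy, even under average error. Comparing the two counts proves the theorem.

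This argument needs a very large $T_0$. When $\mathcal X$ has room for exponentially many well-separated inputs, a simpler target gives a bound that is uniform in all parameters.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $\epsilon^{-m_1}\ge C^m$ and $1\le K\le m_2/C$, then every $K$-stable embedding method that achieves error $\epsilon$ satisfies*
$$k\ge C^{-m}\epsilon^{-m_1}\min\left(\frac{m_2}{K},\frac1\epsilon\right)^{m_2}\qquad\text{or}\qquad V(\mathscr q)\ge C^{-m}\epsilon^{-m}.$$

## 4 Expressivity of Stable Models

### 4.1 A nearly optimal embedding method

In both lower bounds on $k$, the factor multiplying $\epsilon^{-m_1}$ stops growing when $\epsilon$ is small. The next theorem shows that this saturation is real.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For any $m_1,m_2\ge1$, $\epsilon\le1/2$ and $K\ge C$, put*
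$$\Lambda=\min\left(\left\lceil\frac{m_2}{m_1}\right\rceil,\log_2\frac1\epsilon\right),\qquad B=C^m\epsilon^{-m_1}\min\left(1+\frac{\Lambda m_2}{K},\frac1\epsilon\right)^{m_2}.$$
*There is a $K$-stable embedding method of dimension at most $B$ that achieves error $\epsilon$. Its primary function is a single layered ReLU network, independent of the target. This network is $C$-Lipschitz in all its inputs jointly, has depth at most $Cm\log_2(1/\epsilon)$, and has at most $B\log_2(1/\epsilon)$ nonzero parameters.*

**Proof sketch of Thm. 3.** The embedding contains a rescaled copy of $I$, which serves as an address, and tables that describe the target near $I$. Each table is stored in an error-correcting code. This lets it have small $\ell_1$ norm while every entry remains readable by a Lipschitz network. A table is valid on a whole cell of tasks, so it can be replaced slowly as $I$ moves. We use tables at every scale. Coarser scales have fewer entries and can afford larger cells, which makes their contributions to $\|e\|_1^s$ summable.

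The network is sparse, and we do not bound its spectral complexity, so Thm. 3 does not contradict Thm. 3 of [1]. It shows that in fixed dimensions stability alone cannot force any exponent larger than $m_1$.

### 4.2 Comparing the complexities of $\mathscr q$ and $\mathscr g$

A fair comparison should require the hypernetwork to be stable too. Ordinary piecewise linear interpolation meets this requirement.

**Proposition 1.** *There is a ReLU architecture $\mathscr g$ with $O_{m_1}(\epsilon^{-m_1})$ parameters and fixed hidden layers, which is $1$-Lipschitz in its last weight matrix and has the following property. For every $m_2$ and every $y\in\mathcal W_{1,m}$, some map $f$ generating that matrix satisfies $\|f\|_1^s\le1$ and $\sup_{x,I}|g(x;f(I))-y(x,I)|\le\epsilon$.*

Let $N^*$ be the least $N_{\mathscr q}$ among $K$-stable embedding methods that achieve error $\epsilon$ with a ReLU primary network of depth at most $(m\log_2(1/\epsilon))^2$. Any larger fixed power in the depth bound gives the same result.

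**Corollary 1.** *Fix $m_1$ and $K\ge C$, and let $T=\min(m_2,1/\epsilon)\to\infty$. Then*
$$\epsilon^{-m_1}T^{(1-o(1))m_2}\le N^*\le\epsilon^{-m_1}T^{(2+o(1))m_2}\log(1/\epsilon).$$
*If also $\log(1/\epsilon)=m_2^{o(1)}$, then*
$$N^*=\epsilon^{-m_1}T^{(1+o(1))m_2}.$$
*Without a depth restriction, the lower bound holds with $1-o(1)$ replaced by $1/2-o(1)$ for ReLU networks, and by $1/4-o(1)$ for sigmoid or tanh networks.*

In particular, at a fixed and sufficiently small error, $q$ must grow exponentially with $m_2$, while $g$ keeps the same size.

There is a second regime in which the bounds match. Suppose that $m_2=O(m_1)$, that $\epsilon$ is below a suitable constant, and that $C\le K\le m_2/C$. By Thms. 2–3, the least embedding dimension for a target-independent primary function is
$$2^{\pm O(m)}\,\epsilon^{-m_1}\min(m_2/K,1/\epsilon)^{m_2}.$$

## 5 Conclusions

Under stability constraints, the task dimension governs the advantage of hypernetworks. For $\epsilon\ge1/m_2$, an embedding method pays essentially the full price of approximating a function of $m$ variables. For fixed dimensions and $\epsilon\to0$, it is modular up to a logarithm. The separation depends on the norms: by Prop. 1, the lower bounds would fail for general primary functions if the embedding were measured in the maximum norm.

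Our bounds do not match everywhere. When $m_1$ is fixed and $\log(1/\epsilon)$ is at least a power of $m_2$, we only place the overhead between $m_2^{(1-o(1))m_2}$ and $m_2^{(2+o(1))m_2}\log(1/\epsilon)$.

## A Preliminaries

### A.1 Standard tools

**McShane's theorem.** A real $1$-Lipschitz function on a subset of a metric space has a $1$-Lipschitz extension to the whole space. By truncation, the extension can be kept in any closed interval containing the original values.

**Sauer's lemma.** A family of subsets of an $n$-set with VC dimension at most $V$ has at most $\sum_{i\le V}\binom ni\le\lambda^{-V}\exp(\lambda n)$ members, for every $\lambda\in(0,1]$.

**McDiarmid's inequality.** Let $\Gamma$ depend on $n$ independent bits and change by at most $c$ when one bit changes. Then $\Pr[\Gamma\ge\mathbb E\Gamma+1/4]\le\exp(-1/(8nc^2))$.

**Lattice points.** For $\beta\ge1$, at most $2^n\binom{\lfloor\beta n\rfloor+n}{n}\le(12\beta)^n$ vectors in $\mathbb Z^n$ have $\ell_1$ norm at most $\beta n$. For $\beta=2$ the bound improves to $12^n$, because $\sum_{v\in\mathbb Z^n}2^{-\|v\|_1}=3^n$.

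**ReLU operations.** The identity, the absolute value, and the maximum, minimum or median of a constant number of inputs have exact ReLU networks of constant size. A maximum of $n$ inputs takes $O(n)$ parameters and depth $O(\log 2n)$. An affine map takes a constant number of parameters per input, output and nonzero coefficient.

### A.2 Lemmas

The first lemma moves each point of a grid by less than one in every coordinate, so that all pairs become far apart in $\ell_1$.

**Lemma 1.** *For all $b,M\ge1$ there is a map $\pi$ on $\{0,\dots,M-1\}^b$ with $\pi(a)\in a+[0,1)^b$ and $\|\pi(a)-\pi(a')\|_1\ge b/1250$ whenever $a\ne a'$. For $b=1$, the identity is such a map.*

*Proof.* Choose vectors $\psi(a)\in\{0,1/625,\dots,624/625\}^b$ one at a time. Require $\psi(a)$ to differ in at least $b/2$ coordinates from every earlier $\psi(a')$ with $\|a-a'\|_1\le2b$. There are at most $12^b$ such $a'$, and each excludes at most $2^b625^{b/2}=50^b$ values. Since $600^b<625^b$, a choice is always available.

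Put $\pi(a)=a+\psi(a)$. If $0<\|a-a'\|_1\le2b$, at least $b/2$ coordinates of $\pi(a)-\pi(a')$ are nonzero multiples of $1/625$. If $\|a-a'\|_1>2b$, then $\|\pi(a)-\pi(a')\|_1>b$. ∎

The next lemma stores bits so that a small, globally Lipschitz network can read them.

**Lemma 2.** *Let $n\ge1$ and $k_0=100n$. There are a map $c:\{0,1\}^n\to\{0,1\}^{k_0}$ and a ReLU network $D:\mathbb R^{k_0}\to[0,1]^n$ such that*
$$D(c(\xi))=\xi,\qquad \|D(z)-D(z')\|_\infty\le\frac{C}{k_0}\|z-z'\|_1.$$
*The network has depth $O(\log 2n)$ and $O(n)$ parameters per layer.*

*Proof.* **The graph.** Join each of $k_0$ left vertices to $32$ independent uniform elements of a set of $n$ right vertices, allowing parallel edges. If a set of $j$ left vertices has fewer than $30j$ neighbors, then at least $2j$ of its edges land on previously hit vertices. The probability that this happens for some set of size $j$ is at most
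$$\binom{k_0}{j}2^{32j}(32j/n)^{2j}\le(Cj/k_0)^j.$$
For a small absolute $\alpha\in(0,1)$, these terms sum to less than one over $1\le j\le\alpha k_0$. Fix a graph in which every left set $U$ with $|U|\le\alpha k_0$ has at least $30|U|$ neighbors. At most $4|U|$ edges from such a set share their right endpoint with another edge from the set.

**The code.** Let $H$ be the $n\times k_0$ adjacency matrix, with multiplicities. On binary vectors, $Hc$ takes at most $\binom{3201n}{n}\le2^{14n}$ values. Hence some fiber
$$\mathcal C=\{c\in\{0,1\}^{k_0}:Hc=\kappa\}$$
has at least $2^{86n}$ elements. By Sauer's lemma with $\lambda=1/100$, it shatters $n$ coordinates, which we number $1,\dots,n$. Let $c(\xi)\in\mathcal C$ equal $\xi$ on these coordinates.

**Decoding.** Given $z$, initialize $v_i=\min(1,(3z_i-1)_+)$. Then repeat the following simultaneous update $\lceil\log_2k_0\rceil$ times:
$$v_i\leftarrow v_i-\operatorname{median}\{(Hv-\kappa)_a:(i,a)\text{ is one of the 32 edges at }i\}.$$
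Put $\beta=\alpha/6$. We claim that the result is $c$ whenever $c\in\mathcal C$ and $\|z-c\|_1<\beta k_0$.

Let $S$ be the current support of $v-c$. Initially $|S|\le3\|z-c\|_1<\alpha k_0/2$. If $S$ is empty, it stays empty. Otherwise, suppose that more than $|S|/2$ coordinates are wrong after the update. Choose a set $S'$ of them with $|S|/2<|S'|\le|S|$, and put $U=S\cup S'$.

If $(i,a)$ is the only edge from $U$ to $a$, then $(Hv-\kappa)_a=v_i-c_i$. Each $i\in S'$ therefore has at least $16$ edges that share their endpoint with another edge from $U$. This gives $16|S'|\le4(|S|+|S'|)$, so $|S'|\le|S|/3$, a contradiction. Thus $|S|$ at least halves in every round, which proves the claim.

**Verification.** Let $v$ be the final vector. For $i\le n$, compute
$$p_i=\|Hv-\kappa\|_1+\sum_r\min(|v_r|,|1-v_r|)+|1-v_i|,\qquad \tau_i=\|z-v\|_1+33k_0p_i.$$
Put $\mathcal C_i=\{c\in\mathcal C:c_i=1\}$. If $\operatorname{dist}(z,\mathcal C_i)<\beta k_0$, the claim gives $\tau_i=\operatorname{dist}(z,\mathcal C_i)$.

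Conversely, suppose that $\tau_i<\beta k_0$, and let $\bar v$ be a binary vector nearest to $v$. Then $p_i<1/33$, so $\|H\bar v-\kappa\|_1\le32p_i<1$ and $|1-\bar v_i|\le p_i<1$. By integrality, $\bar v\in\mathcal C_i$. Also $\|z-\bar v\|_1\le\tau_i<\beta k_0$. Consequently, for every $z$,
$$D_i(z):=\left(1-\frac{\tau_i}{\beta k_0}\right)_+=\left(1-\frac{\operatorname{dist}(z,\mathcal C_i)}{\beta k_0}\right)_+.$$
The right side is $1/(\beta k_0)$-Lipschitz. At $z=c\in\mathcal C$ we have $\tau_i=33k_0(1-c_i)$, so $D_i(c)=c_i$. Each decoding round and the verification use constant depth and $O(n)$ parameters, including those that carry $z$ forward. ∎

In the constructions, $\mathbb R^{m_1}\times\mathbb R^{m_2}$ carries the norm $|(x,\zeta)|=\|x\|_\infty+\|\zeta\|_1$.

**Lemma 3.** *Suppose that $\mathcal D\subset\mathbb R^{m_1}\times\mathbb R^{m_2}$ contains a $\gamma$-net of $n$ points, and let $\ell\ge1$ be an integer. There is a ReLU network $G(p,z)$, with $z\in\mathbb R^{100n\ell}$ and values in $[0,\ell\gamma]$, such that:*

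1. *$G$ is $1$-Lipschitz in $p$ and $C\ell\gamma$-Lipschitz in $z$.*
2. *Every $1$-Lipschitz $u:\mathcal D\to[0,\ell\gamma]$ has a code $c_u$ with $\|c_u\|_1\le1$ and $|G(p,c_u)-u(p)|\le3\gamma$ on $\mathcal D$.*
3. *$G$ has depth $O(\log(mn\ell))$ and $O(mn\ell)$ parameters per layer.*

*Proof.* Apply Lem. 2 with one bit for each pair $(p',j)$, where $p'$ is a net point and $1\le j\le\ell$. With $k_0=100n\ell$, define
$$G(p,z)=\max_{p',j}\min\left(\ell\gamma\,D_{p',j}(k_0z),\ (j\gamma-|p-p'|)_+\right).$$
Parts 1 and 3 follow from Lem. 2.

For part 2, put $\xi_{p',j}=\mathbf 1[u(p')\ge j\gamma]$ and $c_u=c(\xi)/k_0$. Every term in the maximum is then at most $(u(p')-|p-p'|)_+\le u(p)$. Now take $p'$ within $\gamma$ of $p$, and $j=\lfloor u(p')/\gamma\rfloor$. If $j\ge1$, the corresponding term is at least $u(p)-3\gamma$. If $j=0$, then $u(p)\le2\gamma$ and $G\ge0$ suffices. ∎

## B Proofs of the Main Results

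### B.1 A small net for the embeddings

For the lower bounds, rescale the embedding so that $K_q=1$ and $\|e\|_1^s\le K$. This changes neither $k$ nor $V:=V(\mathscr q)$.

Let $s,b,t,P$ be positive integers, let $d=sb\le m_2$ and $M=2^J$, and let $\delta\ge\epsilon$. Assume
$$2\le M\le d,\qquad M\le P\le2d,\qquad M\delta\le1,\qquad 3K\delta/\epsilon\le t\le d.\tag{1}$$
Split $[d]$ into $s$ blocks of size $b$. Put
$$R=\lfloor1/(P\delta)\rfloor+1,\qquad \Omega=\{0,\dots,M-1\}^d,\qquad \Sigma=\{0,\dots,R-1\}^d\times\Omega.$$
We call $(\rho,a)\in\Sigma$ a *site* in the *cell* $\rho$. Its task is
$$I(\rho,a)=-\mathbf 1+\delta\,(P\rho+\pi(a))\in[-1,1]^d,$$
where the map $\pi$ of Lem. 1 acts on each block. The other $m_2-d$ task coordinates are zero.

**Lemma 4.** *There is a family $\mathcal F$ of maps $\Sigma\to\mathbb R^k$ with*
$$\log|\mathcal F|\le C^d\,2^{tM}M^{bt}R^dk$$
*such that every $e$ with $\|e\|_1^s\le K$ has some $\tilde e\in\mathcal F$ satisfying*
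$$\mathbb E_{(\rho,a)\in\Sigma}\|\tilde e(\rho,a)-e(I(\rho,a))\|_1\le9\epsilon.$$

*Proof.* **Quantization.** Round $e(I(\rho,a))$ to a nearest point $\bar e(\rho,a)$ of the lattice $\frac{\epsilon}{sk}\mathbb Z^k$. The error is at most $\epsilon/(2s)$. Let $Z$ be the set of lattice points of norm at most $d^2\epsilon$. Then $\log|Z|\le k\log(12d^3)$.

The map $e$ is $K$-Lipschitz from $\ell_\infty$ to $\ell_1$, and (1) gives $2Kd\delta+\epsilon\le d^2\epsilon$. Hence $\bar e(\rho,a)-\bar e(\rho,0)\in Z$. Likewise, $\bar e(\rho',0)-\bar e(\rho,0)\in Z$ for adjacent cells. Since $2d\delta R\ge1$, we also have $\|\bar e(0,0)\|_1\le2K\le2d^2\epsilon R$. Following a spanning tree of the cells, the logarithm of the number of possible lists $(\bar e(\rho,0))_\rho$ is at most
$$k\log(24d^3R)+R^d\log|Z|\le CdkR^d.\tag{2}$$

**Passing to a Hilbert space.** Define $\Phi:\mathbb R^k\to L^2(\mathbb R)^k$ by $\Phi(z)_r=\mathbf 1_{(-\infty,z_r]}-\mathbf 1_{(-\infty,0]}$. Then $\Phi(0)=0$ and $\|\Phi(z)-\Phi(z')\|^2=\|z-z'\|_1$. Fix a cell, and put
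$$F(a)=\Phi(\bar e(\rho,a)-\bar e(\rho,0)),\qquad\text{so that }\|F(a)\|^2\le d^2\epsilon.$$
Write $a_i=\sum_{j=1}^Ja_{ij}M2^{-j}$ in binary. This identifies $\Omega$ with $\{0,1\}^{[d]\times[J]}$ and gives a Walsh expansion $F=\sum_S\hat F(S)\chi_S$. For a block $l$, put
$$\omega_l(S)=\sum_{(i,j)\in S,\ i\in l}j,\qquad \lambda(S)=\sum_l\min(1,\omega_l(S)/M).$$

**Fourier concentration.** Let $a$ be uniform. Obtain $a^{(l)}$ by independently resampling each digit $(i,j)$ in block $l$ with probability $j/M$. For $i\in l$,
$$\mathbb E|a_i-a_i^{(l)}|\le\sum_j\frac{j}{2M}M2^{-j}\le1.$$
Each task coordinate in block $l$ therefore moves by at most $2\delta$ in expectation, and the other coordinates do not move. Using $\sum_i\sup\|\partial_ie\|_1\le K$ and adding the rounding errors,
$$\sum_l\mathbb E\|F(a)-F(a^{(l)})\|^2\le2K\delta+\epsilon\le t\epsilon.$$
By Parseval's identity, the left side equals
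$$2\sum_S\|\hat F(S)\|^2\sum_l\Big(1-\prod_{(i,j)\in S,\ i\in l}(1-j/M)\Big)\ \ge\ \sum_S\lambda(S)\|\hat F(S)\|^2,$$
where we used $2(1-\exp(-x))\ge\min(1,x)$ for $x\ge0$. Thus the coefficients outside $\mathcal S=\{S:\lambda(S)\le t\}$ have total squared norm at most $\epsilon$.

**Counting frequencies.** Each $S\in\mathcal S$ has at most $t$ blocks with $\omega_l(S)\ge M$. There are at most $2^sM^{bt}$ ways to choose these blocks and the part of $S$ inside them. The rest of $S$ satisfies $\sum j\le tM$. The number of sets with this property is at most
$$2^{tM}\prod_{i,j}(1+2^{-j})\le2^{tM}3^d.$$
Hence $|\mathcal S|\le6^d2^{tM}M^{bt}$.

**Sampling.** Draw $\nu=d^2|\mathcal S|$ independent uniform points of $\Omega$. For each $S\in\mathcal S$, estimate $\hat F(S)$ by the sample mean of $F\chi_S$. Each estimate has mean squared error at most $d^2\epsilon/\nu$. Therefore, for some sample, the Walsh polynomial $\tilde F$ with these coefficients satisfies
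$$\mathbb E_a\|F(a)-\tilde F(a)\|^2\le2\epsilon.$$
Let $z(a)\in Z$ minimize $\|\Phi(z)-\tilde F(a)\|$, with a fixed rule for ties, and put $\tilde e(\rho,a)=\bar e(\rho,0)+z(a)$. Since $F(a)\in\Phi(Z)$,
$$\|\tilde e(\rho,a)-\bar e(\rho,a)\|_1=\|\Phi(z(a))-F(a)\|^2\le4\|F(a)-\tilde F(a)\|^2.$$
Including the rounding, the average error is at most $9\epsilon$.

The map $z(\cdot)$ is determined by $\nu$ elements of $\Omega\times Z$. Each cell thus contributes at most $\nu(d\log M+\log|Z|)\le Cd^4|\mathcal S|k$ to the logarithm of the number of possible $\tilde e$. Together with (2), this proves the lemma. ∎

We now turn this net into a lower bound. Put $A=100\epsilon$, assume $A\le1/2$, and equip $\mathbb R^{m_1}\times\mathbb R^d$ with the metric
$$\frac{\|x-x'\|_1}{4m_1}+\frac{\|I-I'\|_1}{4d}.\tag{3}$$
Let $X_0$ be a maximal subset of $\mathcal X$ with pairwise $\ell_1$ distances at least $4m_1A$. An $\ell_1$ ball of radius $r$ has volume $(2r)^{m_1}/m_1!$, so
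$$|X_0|\ge(1100\epsilon)^{-m_1}.\tag{4}$$

Let $X\subseteq X_0$, and identify sites with their tasks. Call $Y:X\times\Sigma\to[0,1]$ *admissible* if $AY$ is $1$-Lipschitz for (3). A *pattern* is a map $\beta:X\times\Sigma\to\{0,1\}$. It *fits* $Y$ at a site if, at that site, it equals $Y$ for every $x$ at which $Y\in\{0,1\}$.

**Lemma 5.** *Let $Y$ be a random admissible function, and let $0<\mathcal H\le|X||\Sigma|$. Suppose that each fixed pattern has probability at most $\exp(-\mathcal H)$ of fitting $Y$ at three quarters or more of the sites. If the embedding method achieves error $\epsilon$, then*
$$\frac{\mathcal H}{2}\le C^d2^{tM}M^{bt}R^dk+V\log\frac{2|X||\Sigma|}{\mathcal H}.$$

*Proof.* Fix an outcome $Y$. Extend $AY$ by McShane's theorem, with values in $[0,A]$, and convolve it with a narrow smooth kernel. This gives a smooth $y$ within $\epsilon$ of $AY$, which we regard as independent of the last $m_2-d$ task coordinates. By (3), $\|y\|_1^s\le A+1/4+1/4\le1$.

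Choose $q,e$ approximating $y$, and take $\tilde e$ from Lem. 4. By Markov's inequality, $\|\tilde e-e\|_1\le36\epsilon$ at three quarters or more of the sites. At each of these sites, for all $x\in X$,
$$|q(x,\tilde e(\rho,a))-AY(x,\rho,a)|\le38\epsilon<A/2.$$
So the pattern $\mathbf 1[q(x,\tilde e(\rho,a))>A/2]$ fits $Y$ there.

As $q$ and $\tilde e$ vary, Sauer's lemma bounds the number of these patterns by $|\mathcal F|\lambda^{-V}\exp(\lambda|X||\Sigma|)$. Take $\lambda=\mathcal H/(2|X||\Sigma|)$. Every outcome is fitted at three quarters or more of the sites by one of the patterns, so a union bound gives $1\le|\mathcal F|\lambda^{-V}\exp(-\mathcal H/2)$. ∎

### B.2 Proof of Thm. 1

Put $p=\lceil4/\eta\rceil$ and
$$\delta=5000pA,\qquad t=\lceil3K\delta/\epsilon\rceil,\qquad s=pt,\qquad b=\lfloor m_2/s\rfloor,\qquad d=sb,\qquad P=2d.$$
The integers $s,t$ depend only on $K$ and $\eta$, and $2\le t\le s/4$. Let $M$ be the largest power of two not exceeding $\min(d,1/\delta)$. In this proof, $C'$ denotes constants depending on $m_1,K,\eta$.

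For large $T$, condition (1) holds, $A\le1/2$, and
$$M\ge T/C',\qquad RM\ge1/(4\delta).\tag{5}$$
For the second inequality, use $M\ge d/2$ and $R\ge1/(2d\delta)$ if $d\le1/\delta$, and $M\ge1/(2\delta)$ otherwise.

**The target.** Let $\mathcal B$ be the family of sets of $2t$ blocks, and let $\mathcal U=\{0,1\}^{\mathcal B}$. For $u,v\in\mathcal U$, define
$$\Delta(v,u)=\min\{|U|:U\subseteq[s],\ v_W=u_W\text{ for every }W\in\mathcal B\text{ with }W\supseteq U\}.$$
This is finite, since $U=[s]$ qualifies. By (4), for large $T$ we can choose distinct points
$$X=\{x_{r,u}:r\in[n],\ u\in\mathcal U\}\subseteq X_0,\qquad n\ge\epsilon^{-m_1}/C'.$$

Write $a_{-W}$ for the part of $a\in\Omega$ outside the blocks in $W$. For every $r$, $\rho$, $W$ and value of $a_{-W}$, draw an independent fair bit $\xi_{r,\rho,W}(a_{-W})$. Put
$$v_{r,\rho}(a)=\big(\xi_{r,\rho,W}(a_{-W})\big)_{W\in\mathcal B},\qquad Y(x_{r,u},\rho,a)=\left(1-\frac{\Delta(v_{r,\rho}(a),u)}{t}\right)_+.$$

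**Admissibility.** Points with different $x$ are at distance at least $A$ in (3). Tasks in different cells differ by at least $d\delta$ in some coordinate, so their distance is at least $\delta/4\ge A$.

It remains to consider $a,a'$ in the same cell, with the same $x$. Let $U'$ be the set of blocks in which they differ. Their labels agree for every $W\supseteq U'$. Replacing $U$ by $U\cup U'$ in the definition of $\Delta$ shows that $\Delta$ changes by at most $|U'|$. Hence $AY$ changes by at most $A|U'|/t$. By Lem. 1, the distance in (3) is at least
$$\frac{|U'|b\delta}{1250\cdot4d}=\frac{A|U'|}{t}.$$
Thus $Y$ is admissible.

**Unpredictability.** Fix a pattern $\beta$. For each triple $(r,\rho,a)$, let $\hat u$ be the first $u$ with $\beta(x_{r,u},\rho,a)=1$, or a fixed element of $\mathcal U$ if there is none. Call the triple *successful* if $\Delta(v_{r,\rho}(a),\hat u)<t$, and let $\Gamma$ be the fraction of successful triples.

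Suppose that $\beta$ fits $Y$ at $(\rho,a)$. Since $Y=1$ for $u=v_{r,\rho}(a)$, some $u$ has $\beta=1$. Hence $Y\ne0$ at $\hat u$, and the triple is successful, for every $r$. Fitting at three quarters of the sites therefore implies $\Gamma\ge3/4$.

For a fixed triple, $v_{r,\rho}(a)$ is uniform on $\mathcal U$. A set $U$ witnessing success can be enlarged to size $t$, and it then prescribes $\binom{s-t}{t}$ labels. Since $\binom{s-t}{t}\ge\binom{s-t}{2}\ge s+1$,
$$\mathbb E\Gamma\le2^s\,2^{-\binom{s-t}{t}}\le1/2.$$
Put $Q=nR^dM^{b(s-2t)}$. There are $|\mathcal B|Q$ random bits, and each affects a fraction $1/Q$ of the triples. McDiarmid's inequality gives
$$\Pr[\Gamma\ge3/4]\le\exp(-\mathcal H),\qquad\mathcal H=\frac{Q}{8|\mathcal B|}.$$

**Conclusion.** We have $|X||\Sigma|/\mathcal H=8|\mathcal B||\mathcal U|M^{2bt}$, whose logarithm is at most $C'd^2$. Also $2^{tM}\le C'^d$ and $bt=d/p$. In Lem. 5, one of the two terms on the right is at least $\mathcal H/4$. Therefore
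$$k\ge C'^{-d}\epsilon^{-m_1}M^{(1-3/p)d}\qquad\text{or}\qquad V\ge C'^{-d}\epsilon^{-m_1}(RM)^{(1-2/p)d}.$$
Now use (5), $m_2-s\le d\le m_2$ and $4/p\le\eta$. For sufficiently large $T$, these inequalities imply the two alternatives of the theorem. ∎

### B.3 Proof of Thm. 2

Take $b=1$, $s=d=m_2$, and let $\pi$ be the identity. Put $\delta=2A$ and $t=\lceil600K\rceil$. Let $M$ be the largest power of two not exceeding $\min(d/t,1/\delta)$, and put $P=M$. If the constant in the theorem is large enough, then (1) holds, $A\le1/2$ and $|X_0|\ge12^d$.

The vectors $M\rho+a$ form the grid $\{0,\dots,RM-1\}^d$, and $RM\ge1/\delta$. Color this grid greedily with $12^d$ colors so that distinct points of the same color have $\ell_1$ distance greater than $2d$. By (4), we can choose $X=\{x_{r,u}\}\subseteq X_0$, where $u$ ranges over the colors, $r\in[n]$ and $n\ge C^{-m}\epsilon^{-m_1}$.

For every $r$ and every site $(\rho,a)$, let $Y(x_{r,u},\rho,a)$ be an independent fair bit when $u$ is the color of the site. These $Q=n(RM)^d$ points have pairwise distances at least $A$ in (3). McShane's theorem therefore extends $Y$ to an admissible function.

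A pattern that fits $Y$ at three quarters of the sites predicts at least $3Q/4$ of the bits. By McDiarmid's inequality, Lem. 5 applies with $\mathcal H=Q/8$. Here $|X||\Sigma|/\mathcal H=8\cdot12^d$, and $2^{tM}M^t\le4^d$ because $tM\le d$. Hence
$$k\ge C^{-d}nM^d\qquad\text{or}\qquad V\ge C^{-d}n(RM)^d.$$
Substituting the bounds on $n$, $M$ and $RM$ completes the proof. ∎

### B.4 Proof of Thm. 3

In this section $d=m_2$. We first handle a single scale.

**Lemma 6.** *Let $0<h\le4$ and $w>0$. There is a ReLU network $U(x,\zeta,z)$ that is $1$-Lipschitz in $(x,\zeta)$ and $C$-Lipschitz in $z$, with the following property. For every $1$-Lipschitz $u:\mathcal X\times\mathbb R^d\to[0,2h]$, there is a $C^1$ map $z(\zeta)$ such that*
$$\|z\|_1\le h,\qquad\|\partial_iz\|_1\le3h/w,\qquad|U(x,\zeta,z(\zeta))-u(x,\zeta)|\le h/8$$
*on $\mathcal X\times[-1,1]^d$. The dimension of $z$ and the number of parameters per layer are at most $B_h=C^mh^{-m_1}(1+dw/h)^d$. The depth is $O(\log B_h+\log(2+1/w))$.*

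*Proof.* Apply Lem. 3 to $\mathcal X\times[0,w]^d$ with $\gamma=h/64$ and $\ell=128$. A product grid gives a $\gamma$-net with $\lceil2/\gamma\rceil^{m_1}\lceil dw/\gamma\rceil^d$ points. Let $G$ be the resulting network.

Put $S=32d$. For $0\le r<S$, tile $\mathbb R^d$ by cubes of side $w$ with vertices in $(rw/S)\mathbf 1+w\mathbb Z^d$. The folding map
$$F_r(\zeta)_i=\operatorname{dist}(\zeta_i-rw/S,\,2w\mathbb Z)$$
sends each of these cubes isometrically onto $[0,w]^d$. On $[-1,1]^d$, each coordinate is computed by a shift, an absolute value, and $O(\log(2+1/w))$ maps $t\mapsto2^jw-|t-2^jw|$, with $j$ decreasing to zero. The network uses this composition, which is globally $1$-Lipschitz. Define
$$U(x,\zeta,z)=\frac1S\sum_{r=0}^{S-1}G\big((x,F_r(\zeta)),\,Sz_r/h\big).$$
The Lipschitz and size bounds follow from Lem. 3.

For a cube $Q$ of the $r$th tiling, let $c_Q$ be the code of the restriction of $u$ to $\mathcal X\times Q$, transported by $F_r$. Choose a $w$-periodic $C^1$ function $\chi:\mathbb R\to[0,1]$ that vanishes near $w\mathbb Z$, equals one at distance at least $w/(2S)$ from $w\mathbb Z$, and satisfies $|\chi'|\le3S/w$. For $\zeta\in Q$, put
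$$z_r(\zeta)=\frac hS\,c_Q\prod_{i=1}^d\chi(\zeta_i-rw/S).$$
This map vanishes near the boundary of each cube, so it is $C^1$. Also $\|z\|_1\le h$.

For each $\zeta$ and $i$, at most one $r$ has $\operatorname{dist}(\zeta_i-rw/S,w\mathbb Z)<w/(2S)$. Only this $r$ contributes to $\partial_iz$, so $\|\partial_iz\|_1\le3h/w$. Moreover, the product equals one for all but at most $d$ values of $r$. The corresponding terms of $U$ are within $3\gamma$ of $u$, and the other terms are within $2h$. The total error is at most $3h/64+2hd/S<h/8$. ∎

*Proof of Thm. 3.* Given $y$, put $a_i=\sup|\partial y/\partial I_i|$ and $\zeta(I)=(a_iI_i)_{i\le d}$. Since $\sum_ia_i\le1$, we have $\|\zeta(I)\|_1\le1$ and $\|\zeta\|_1^s\le2$. Moreover,
$$|y(x,I)-y(x',I')|\le\|x-x'\|_\infty+\|\zeta(I)-\zeta(I')\|_1.$$
By McShane's theorem, $y(x,I)=\bar y(x,\zeta(I))$ for a $1$-Lipschitz $\bar y:\mathcal X\times\mathbb R^d\to[-1,1]$.

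**Case 1: $1/\epsilon\le1+\Lambda d/K$.** Apply Lem. 3 to the product of $\mathcal X$ with the unit $\ell_1$ ball, with $\ell=\lceil6/\epsilon\rceil$, $\gamma=2/\ell$ and $u=\bar y+1$. By volume, there is a $\gamma$-net of size $(C/\epsilon)^m$. In this case $\ell=O(d^2)\le C^m$. Take $e(I)=(\zeta(I),c_u)$ and $q=G-1$. The error is at most $\epsilon$, the stability constant is absolute, and the size and depth are as required.

**Case 2: $1/\epsilon>1+\Lambda d/K$.** Let $h_j=2^j\epsilon$ for $0\le j\le J$, where $J$ is the least index with $h_J\ge2$. For $\iota\in\{0,1\}$, define
$$\varphi_{j\iota}(t)=\operatorname{dist}(t+\iota h_j,\,4h_j\mathbb Z)\in[0,2h_j].$$
These functions have slopes $\pm1$. Their breakpoints are the even multiples of $h_j$ for $\iota=0$ and the odd multiples for $\iota=1$. An open interval of length at most $h_j$ contains at most one such multiple. Hence
$$\max_\iota|\varphi_{j\iota}(t)-\varphi_{j\iota}(t')|=|t-t'|\qquad\text{whenever }|t-t'|\le h_j.\tag{6}$$

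Apply Lem. 6 to each $\varphi_{j\iota}\circ\bar y$, with $h=h_j$ and a side length $w_j$ chosen below. This gives networks $U_{j\iota}$ and codes $z_{j\iota}$. Set
$$e(I)=\big(\zeta(I),\,(z_{j\iota}(\zeta(I)))_{j,\iota}\big).$$
Let $\mathcal G$ be a grid of $O(1/\epsilon)$ points in $[-1,1]$ that contains both endpoints and has gaps at most $\epsilon$. Define
$$E(t')=\max_{j,\iota}\big(|U_{j\iota}-\varphi_{j\iota}(t')|-h_j/8\big)_+,\qquad q=\max_{t'\in\mathcal G}\big(t'-2E(t')\big).$$
The network $q$ does not depend on $y$. It is $2$-Lipschitz in the vector $(U_{j\iota})$ for the maximum norm. It is therefore $C_0$-Lipschitz in all its inputs, where $C_0$ is absolute and does not depend on $J$ or the $w_j$.

*Accuracy.* Fix $(x,I)$ and put $t=y(x,I)$. Then $|U_{j\iota}-\varphi_{j\iota}(t)|\le h_j/8$, so $E(t')\le|t-t'|$. A grid point $t'\in[t,t+\epsilon]$ gives $q\ge t-\epsilon$.

For the upper bound, every $t'$ with $|t-t'|\le\epsilon$ contributes at most $t+\epsilon$. For any other $t'$, choose $j$ with $h_j/2<|t-t'|\le h_j$. By (6),
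$$E(t')\ge|t-t'|-h_j/4\ge|t-t'|/2,$$
so this point contributes at most $t$. Thus $|q-t|\le\epsilon$.

*Stability.* Put $K'=\min(K/(42C_0),\Lambda d)$, which is at least one when the constant in the theorem is large enough. Take $w_j=\Lambda\theta_jh_j/K'$, where
$$\theta_j=\begin{cases}1&\text{if }\Lambda=\log_2(1/\epsilon),\\ 2^{jm_1/(2d)}&\text{otherwise.}\end{cases}$$
In the first case, $J+1\le4\Lambda$. In the second, $(1-2^{-m_1/(2d)})^{-1}\le4\lceil d/m_1\rceil=4\Lambda$. In both cases, $\sum_j1/\theta_j\le4\Lambda$, and so $\sum_jh_j/w_j\le4K'$. Since $\sum_jh_j\le8$, the chain rule gives
$$\|e\|_1^s\le2+2\sum_jh_j+6\Big(\sum_ia_i\Big)\sum_j\frac{h_j}{w_j}\le18+24K'\le\frac K{C_0}.$$

*Size.* The embedding dimension, and the number of parameters per layer in all the $U_{j\iota}$ together, are at most
$$C^m\sum_jh_j^{-m_1}\left(1+\frac{d\Lambda\theta_j}{K'}\right)^d\le C^m\epsilon^{-m_1}\left(1+\frac{d\Lambda}{K}\right)^d\sum_j2^{-jm_1/2}.$$
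The last sum is at most four, so this is at most $B$. Since $B\le(C/\epsilon)^m$ and $w_j\ge\epsilon/d$, the depth is $O(m\log(1/\epsilon))$. Computing $q$ from the $U_{j\iota}$ adds $O(\epsilon^{-1}\log(1/\epsilon))$ parameters and depth $O(\log(1/\epsilon))$. Enlarging $C$ absorbs the remaining factor of $m$ in the parameter count. ∎

### B.5 Proofs of Prop. 1 and Cor. 1

*Proof of Prop. 1.* Take the standard triangulation of the grid in $\mathcal X$ with mesh $1/\lceil1/\epsilon\rceil$. Its nodal functions $\phi_v$ are nonnegative, sum to one on $\mathcal X$, and vanish when $\|x-v\|_\infty>\epsilon$. Each is computed exactly by a ReLU network whose size depends only on $m_1$; see [23]. Put
$$g(x;\theta)=\sum_v\theta_v\phi_v(x),\qquad f(I)=(y(v,I))_v.$$
The induced norm of the row matrix $\theta$ is $\max_v|\theta_v|$. Hence $g$ is $1$-Lipschitz in $\theta$, and $\|f\|_1^s\le\|y\|_1^s\le1$. The error is at most $\epsilon$ because $y$ is $1$-Lipschitz in $x$ for the maximum norm. ∎

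*Proof of Cor. 1.* Fix a small $\eta>0$ and apply Thm. 1. Under its first alternative, $N_{\mathscr q}\ge k$ gives all the stated lower bounds.

Under the second, we may assume $N_{\mathscr q}\le\epsilon^{-m}$. The depth restriction and [20] give $V\le CN_{\mathscr q}(m\log(1/\epsilon))^3$. For large $T$, it follows that
$$N_{\mathscr q}\ge\epsilon^{-m_1-(1-2\eta)m_2}\ge\epsilon^{-m_1}T^{(1-2\eta)m_2}.$$
Without the depth restriction, use $V=O(N_{\mathscr q}^2)$ or $V=O(N_{\mathscr q}^4)$, together with $m_1=o(m_2)$. Since $\eta$ was arbitrary, the lower bounds follow.

For the upper bounds, apply Thm. 3. Its network satisfies the depth restriction for large $T$, and $C^m=T^{o(m_2)}$. If $1/\epsilon\le m_2$, the minimum in the definition of $B$ is at most $T$. Otherwise $T=m_2$, and the minimum is at most $1+\Lambda T\le2T^2$. If also $\log(1/\epsilon)=m_2^{o(1)}$, then $1+\Lambda T=T^{1+o(1)}$. Under the same hypothesis, the factor $\log(1/\epsilon)$ is $T^{o(m_2)}$ in both cases. ∎
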